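\documentclass[a4paper,12pt]{article}
\usepackage[margin=3.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=black,citecolor=black]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Rp}{\mathbb{R}_{\geq 0}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\envEnd}{\hfill$\circ$}

\title{\textbf{\Large Stability preserving homotopies of semiflows---move the sink, \textit{then} zoom in}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let a point of a smooth manifold be globally asymptotically stable (GAS) under two locally Lipschitz vector fields. Jongeneel proved, in dimensions other than five, that the two semiflows are homotopic through continuous semiflows under which this point is GAS. We give a short and explicit proof that works in every dimension and uses neither the Poincar\'e conjecture nor the stable homeomorphism theorem.
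\end{abstract}

\section{Introduction}
Conley asked how far his index goes in deciding whether two isolated invariant sets are related by continuation~\cite[p.~83]{Con78}. For attracting equilibria, one version of his problem reads as follows.

\medskip
\noindent\textbf{Question:} \textit{If the same point is globally asymptotically stable under two dynamical systems, can one system be deformed into the other without this property ever being lost?}
\medskip

Jongeneel showed that the answer is yes for locally Lipschitz vector fields on a manifold of dimension $n\neq 5$, provided that the deformation may pass through continuous semiflows~\cite[Thm.~3.6]{Jon26}. His proof, like the later ones we know of, identifies a level set of a Lyapunov function with a sphere, and so depends on the generalized Poincar\'e conjecture.

In this note we prove his theorem, for every $n$, without identifying the level set (Theorem~\ref{thm:M}). A Lyapunov function presents $\R^n$ as a cone over one of its level sets, with the sink at the vertex. The vertex is the only point where this cone may be complicated. We therefore \textit{move the sink} away from it, along a ray. Afterwards, the system is smooth near its sink and has linearization $\dot x=-x$ there, so it remains to \textit{zoom in}. Both deformations are given by a one-line formula, see \eqref{equ:move} and \eqref{equ:zoom}.

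Beyond basic calculus and topology, we use only the two classical facts recalled in Section~\ref{sec:stability}. They provide a Lyapunov function and global coordinates, and the original proof starts from them too. The vector fields with a discontinuity at the equilibrium treated in \cite[Prop.~3.2]{Jon26} are covered by the same argument.

\subsection{Related work}
Kvalheim found homotopies between asymptotically stable vector fields that create no new zeros near the attractor~\cite{Kva23}. Jongeneel and Schwan preserved stability itself, assuming a convex Lyapunov function~\cite{JS24}. The general theorem of \cite{Jon26} builds on the coordinate changes of Gr\"une, Sontag and Wirth~\cite{GSW99}, and indirectly on Wilson's study of level sets~\cite{Wil67}. Later, Kvalheim obtained homotopies through \textit{vector fields} for $n\neq 4,5$~\cite[Thm.~1 and~8]{Kva25}. That conclusion is stronger than ours, and for $n=5$ it would imply the smooth four-dimensional Poincar\'e conjecture~\cite[Sec.~5]{Kva25}. We compare the proofs in Section~\ref{sec:further}.

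Zooming in is an old device, but it does not answer the question by itself.

\begin{example}[Zooming in too early]
The substitution $x=\lambda y$ turns $\dot x=-x^3$ into $\dot y=-\lambda^2y^3$. The origin is globally asymptotically stable for each $\lambda>0$, but at $\lambda=0$ nothing moves. The equilibrium has to be made nondegenerate first. \envEnd
\end{example}

\paragraph*{Notation} Manifolds are smooth ($C^\infty$), Hausdorff, second countable, without boundary and of dimension $n\geq 1$. We write $\|\cdot\|$ for the Euclidean norm and $\HH:=\{z\in\mathbb{C}:\operatorname{Im}z\geq 0\}$ for the closed upper half-plane, which contains $\R$. A continuous map is \textit{proper} when compact sets have compact preimages.

\subsection{Dynamical systems}
A \textit{semiflow} on a manifold $M$ is a continuous map $\Rp\times M\ni(t,p)\mapsto\varphi^t(p)\in M$ with $\varphi^0=\mathrm{id}_M$ and $\varphi^{t+\tau}=\varphi^t\circ\varphi^\tau$. The maps $\varphi^t$ need not be injective, so trajectories may merge. The semiflow of a vector field $X$ is denoted by $\varphi(\cdot;X)$. The \textit{canonical} semiflow on $\R^n$ is $(t,x)\mapsto e^{-t}x$. A \textit{homotopy of semiflows} is a family $(\varphi_s)_{s\in[0,1]}$ of semiflows for which $(s,t,p)\mapsto\varphi_s^t(p)$ is jointly continuous.

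\subsection{Stability}\label{sec:stability}
A fixed point $p^\star$ of a semiflow $\varphi$ is \textit{globally asymptotically stable} (GAS) when all trajectories converge to $p^\star$ and each neighbourhood $U$ of $p^\star$ contains a neighbourhood $U'$ of $p^\star$ with $\varphi^t(U')\subseteq U$ for all $t\geq0$. We write $\varphi\sim\varphi'$ when a homotopy of semiflows joins $\varphi$ to $\varphi'$ and $p^\star$ is GAS under each of its members. On $\R^n$, this notation always refers to $p^\star=0$. Homotopies can be reversed and concatenated, so $\sim$ is symmetric and transitive.

Let $W:M\to\Rp$ be continuous and proper, with $W^{-1}(0)=\{p^\star\}$. The sets $\{W<\varepsilon\}$ form a basis of neighbourhoods of $p^\star$. Hence, $p^\star$ is GAS as soon as $W$ is nonincreasing and tends to $0$ along every trajectory. A smooth such function $V$ is called a \textit{Lyapunov function} for a vector field $X$ when $\dd V(X)<0$ on $M\setminus\{p^\star\}$. We quote the following two facts.

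\begin{enumerate}
\item[(F.i)] \textit{Converse Lyapunov theorem.} If $p^\star$ is GAS under a locally Lipschitz vector field $X$ on $M$, then $X$ has a Lyapunov function, see \cite[Thm.~3.2]{Wil69} and \cite[Sec.~6]{FP19}.\footnote{Backward completeness can be arranged by multiplying $X$ by a positive function, which affects neither the hypothesis nor the conclusion.} The same holds for a locally essentially bounded $X$ on $\R^n$ that is locally Lipschitz on $\R^n\setminus\{0\}$, if $0$ is strongly GAS, that is, GAS with respect to all Filippov solutions~\cite[Thm.~1.3]{CLS98}.
\item[(F.ii)] \textit{Brown--Stallings lemma.} If every compact subset of $M$ lies in an open set diffeomorphic to $\R^n$, then $M$ is diffeomorphic to $\R^n$~\cite[Lem.~3]{Mil64}.
\end{enumerate}
Both hold in all dimensions and neither involves the Poincar\'e conjecture. We need (F.ii) only to pass from $\R^n$ to manifolds.

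\section{Further comments on related work}\label{sec:further}
The shortest earlier proof known to us is the one indicated in the note added in proof to \cite{Jon26}, which also covers $n=5$. First, deform the system into a complete smooth flow. Second, conjugate that flow to the canonical one by the theorem of Kvalheim and Sontag~\cite[Thm.~2]{KS25}, see also \cite{Jon25}. Third, arrange that the conjugacy preserves orientation and isotope it to the identity. The second step needs a homeomorphism from a Lyapunov level set onto $\mathbb{S}^{n-1}$, and thus the theorems of Smale~\cite{Sma62}, Freedman~\cite{Fre82} and Perelman (see \cite{MT07}). For the third step, \cite{Jon26} invokes the stable homeomorphism theorem of Kirby~\cite{Kir69} and Quinn~\cite{Qui82}. The approach of \cite{Kva25} also relies on the work of Smale and Perelman.

We construct no global conjugacy. All we use about the level set is that it is compact and contains a coordinate ball. This suffices because we let trajectories merge.

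Several ingredients below are borrowed. The straight line to a rescaled gradient field is, in essence, the first step of \cite[Prop.~3.2]{Jon26}. The cone coordinates are those of \cite{Wil67,GSW99,KS25}, and the reduction to $\R^n$ is due to Wilson~\cite[Thm.~2.2]{Wil67}. The zoom is the smooth form of Alexander's trick, as in \cite[\S6, Lem.~2]{Mil65}. See also \cite[Sec.~3.1 and App.~A]{Kva25} for a related trick and for hyperbolic equilibria. Formula~\eqref{equ:move} is modelled on the geodesics of a Euclidean cone, which are straight lines in a flat sector or else pass through the vertex~\cite[Ch.~I.5]{BH99}, although no metric geometry is needed to verify it. What we believe to be new is the use of this formula to move the sink off the vertex.

\section{Stability preserving homotopies}\label{sec:main}
We begin on $\R^n$, where nothing has to be assumed about the vector field at the equilibrium itself.

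\begin{assumption}[Vector fields on $\R^n$]\label{ass:X}
The vector field $X$ is locally Lipschitz on $\R^n\setminus\{0\}$ and has a Lyapunov function $V$ with $V^{-1}(0)=\{0\}$.
\end{assumption}

For such an $X$, define $\varphi^t(x;X)$ by following the solution from $x$ for as long as it exists in $\R^n\setminus\{0\}$, and by resting at $0$ from then on. Also set $\varphi^t(0;X):=0$.

Both classes of vector fields on $\R^n$ in (F.i) satisfy Assumption~\ref{ass:X}, and for both this definition gives the usual semiflow. Indeed, Filippov solutions are classical away from $0$, and stability prevents them from leaving $0$. The next result therefore contains \cite[Prop.~3.2]{Jon26}, whose statement about time-$t$ maps follows by fixing $t$.

\begin{proposition}[Homotopy to the canonical semiflow]\label{prop:Rn}
Let $n\geq1$ and let $X$ satisfy Assumption~\ref{ass:X}. Then $\varphi(\cdot;X)$ is a semiflow, and it is homotopic to the canonical semiflow through semiflows under which $0$ is GAS.
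\end{proposition}

\begin{proof}
There are four steps. In Step~(i) we pass to a flow $\psi$ that acts as the dilation of a cone. In Step~(ii) we cover this cone by lines and half-planes that share a ray. We move the sink along that ray in Step~(iii), and zoom in on it in Step~(iv).

\medskip
(i) \textit{A straight line.} Let $Z$ be any vector field satisfying Assumption~\ref{ass:X} with the same $V$. Put $X_s:=(1-s)X+sZ$ and $\varphi_s:=\varphi(\cdot;X_s)$ for $s\in[0,1]$. On each compact shell $\{a\leq V\leq b\}$ with $a>0$, the function $\dd V(X_s)$ is bounded above by a negative constant. A solution can neither stay in a shell forever nor cease to exist inside one, so $V$ decreases to $0$ along every maximal forward solution in $\R^n\setminus\{0\}$. The semigroup law for $\varphi_s$ follows from uniqueness of solutions.

The map $(s,t,x)\mapsto\varphi_s^t(x)$ is continuous wherever it is nonzero, by continuous dependence on initial values and parameters. It is continuous at points with $x=0$ because $V\circ\varphi^t_s\leq V$. Finally, let $\varphi_s^t(x)=0$ with $x\neq0$, and let $\varepsilon>0$. Choose $\tau<t$ with $0<V(\varphi_s^\tau(x))<\varepsilon$. For $(s',t',x')$ near $(s,t,x)$ we then have
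\[
V(\varphi_{s'}^{t'}(x'))\leq V(\varphi_{s'}^{\tau}(x'))<\varepsilon .
\]
Thus $(\varphi_s)$ is a homotopy of semiflows and $\varphi(\cdot;X)\sim\varphi(\cdot;Z)$.

If $n=1$, then $V'(x)$ has the sign of $x$, so we can take $Z(x):=-x$ and we are done. From now on, let $n\geq2$ and take
\[
Z:=-V\,\frac{\nabla V}{\|\nabla V\|^2},\qquad \psi:=\varphi(\cdot;Z).
\]
As $\dd V(Z)=-V$, solutions stay in a shell on bounded time intervals. So $\psi$ is a smooth flow on $\R^n\setminus\{0\}$, defined for all $t\in\R$, and $V\circ\psi^t=e^{-t}V$. The level set $\Sigma:=V^{-1}(1)$ is a nonempty compact manifold of dimension $n-1$. For $\sigma\in\Sigma$ and $r>0$, put
\[
[r,\sigma]:=\psi^{-\log r}(\sigma),\qquad [0,\sigma]:=0 .
\]
Then $(r,\sigma)\mapsto[r,\sigma]$ is a diffeomorphism from $\R_{>0}\times\Sigma$ onto $\R^n\setminus\{0\}$, with inverse $x\mapsto(V(x),\psi^{\log V(x)}(x))$, and
\begin{equation}\label{equ:cone}
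V([r,\sigma])=r,\qquad \psi^t([r,\sigma])=[e^{-t}r,\sigma].
\end{equation}

\medskip
(ii) \textit{Lines and half-planes.} Use a chart to regard the closed ball of radius $\pi$ in $\R^{n-1}$ as a subset of $\Sigma$. Denote its centre by $o$, its interior by $B$ and its boundary by $\partial B$. The set $K:=\Sigma\setminus B$ is compact and contains $\partial B$. On the closed set
\[
N:=(K\times\R)\cup(\partial B\times\HH)\subset\Sigma\times\mathbb{C},
\]
define $P:N\to\R^n$ as follows, where $r\geq0$:
\begin{align*}
P(\sigma,r)&:=[r,o] &&\text{for }\sigma\in K,\\
P(\sigma,-r)&:=[r,\sigma] &&\text{for }\sigma\in K,\\
P(\sigma,re^{i\theta})&:=[r,\tfrac{\theta}{\pi}\sigma] &&\text{for }\sigma\in\partial B,\ \theta\in[0,\pi].
\end{align*}
The three formulas have closed domains and agree on the overlaps. They give $V(P(\sigma,z))=|z|$, so each is continuous, also at $z=0$. Hence $P$ is continuous and proper.

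The first formula parametrizes the ray $\{[r,o]:r\geq0\}$. For $r>0$, the second reaches each $[r,\sigma]$ with $\sigma\in K$ exactly once. For $r>0$ and $0<\theta<\pi$, the third reaches each $[r,v]$ with $v\in B\setminus\{o\}$ exactly once. These three images partition $\R^n$. So $P$ is onto, and
\begin{equation}\label{equ:fibres}
P(\sigma,z)=P(\sigma',z')\iff z=z'\text{ and }\big(\sigma=\sigma'\text{ or }z\in\Rp\big).
\end{equation}

\medskip
(iii) \textit{Moving the sink.} For $s\in[0,1]$ and $t\geq0$, define
\begin{equation}\label{equ:move}
\Phi_s^t\big(P(\sigma,z)\big):=P\big(\sigma,\,s+e^{-t}(z-s)\big).
\end{equation}
The contraction $z\mapsto s+e^{-t}(z-s)$ maps each of $\R$, $\HH$ and $\Rp$ into itself. The first two inclusions show that the right-hand side is defined. By \eqref{equ:fibres}, the third shows that it depends only on the point $P(\sigma,z)$.

The map $(s,t,\sigma,z)\mapsto(s,t,P(\sigma,z))$ is a proper surjection between metric spaces. It is therefore closed, and so a quotient map. The right-hand side of \eqref{equ:move} is continuous in $(s,t,\sigma,z)$, hence $(s,t,x)\mapsto\Phi_s^t(x)$ is continuous. The semigroup law is inherited from the contractions. Thus $(\Phi_s)$ is a homotopy of semiflows, and $\Phi_0=\psi$ by \eqref{equ:cone}.

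By the same quotient argument, $W_s(P(\sigma,z)):=|z-s|$ defines a continuous function of $(s,x)$. The function $W_s$ vanishes only at $p_s:=[s,o]$, and
\[
W_s\geq V-1,\qquad W_s\circ\Phi_s^t=e^{-t}W_s .
\]
So $W_s$ is proper and $p_s$ is GAS under $\Phi_s$. Since $p_s$ is continuous in $s$ and $p_0=0$, the translated semiflows $(t,x)\mapsto\Phi_s^t(x+p_s)-p_s$ show that
\[
\psi\sim\chi,\qquad\text{where}\quad\chi^t(x):=\Phi_1^t(x+p_1)-p_1 .
\]

\medskip
(iv) \textit{Zooming in.} The set
\[
U:=\{[r,v]:r>0,\ v\in B\}=P\big(\partial B\times(\HH\setminus\R_{\leq0})\big)
\]
is an open neighbourhood of $p_1$, and \eqref{equ:move} shows that $\Phi^t_1(U)\subseteq U$. The usual spherical coordinates
\[
q([r,v]):=r\Big(\cos\|v\|,\ \frac{\sin\|v\|}{\|v\|}\,v\Big)\in\R\times\R^{n-1}
\]
define a diffeomorphism $q$ from $U$ onto the complement of the ray $\R_{\leq0}\times\{0\}$. It satisfies $q(P(\sigma,a+ib))=(a,b\sigma/\pi)$ for $\sigma\in\partial B$ and $a+ib\in\HH\setminus\R_{\leq0}$. Hence \eqref{equ:move} becomes
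\begin{equation}\label{equ:linear}
q(\Phi_1^t(x))=q(p_1)+e^{-t}\big(q(x)-q(p_1)\big),\qquad x\in U.
\end{equation}
Consequently, there is an open ball $U_0$ centred at $0$ such that $\chi$ is smooth on $\Rp\times U_0$, and $\D\chi^t(0)=e^{-t}I_n$. Now put
\begin{equation}\label{equ:zoom}
\chi_\lambda^t(x):=\lambda^{-1}\chi^t(\lambda x)\quad\text{for }\lambda\in(0,1],\qquad \chi_0^t(x):=e^{-t}x .
\end{equation}
For $\lambda>0$, the semiflow $\chi_\lambda$ is linearly conjugate to $\chi$, so $0$ is GAS under every $\chi_\lambda$. Joint continuity is clear for $\lambda>0$. On the set of $(\lambda,t,x)$ with $\lambda x\in U_0$, which is a neighbourhood of $\{\lambda=0\}$, we have
\[
\chi_\lambda^t(x)=\int_0^1\D\chi^t(\tau\lambda x)\,x\,\dd\tau ,
\]
including at $\lambda=0$, and the integral is continuous in $(\lambda,t,x)$. We conclude that $\varphi(\cdot;X)\sim\psi\sim\chi\sim\chi_0$.
\end{proof}

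Formula \eqref{equ:move} is easy to picture in the plane.

\begin{example}[Moving a planar sink]\label{ex:plane}
Identify $\R^2$ with $\mathbb{C}$ and let $V(x)=|x|^2$, so that $[r,\sigma]=\sqrt r\,\sigma$. Parametrize the unit circle near $o=1$ by $v\mapsto e^{iv/2}$. Then $U$ is the open right half-plane and $q(x)=x^2$. On $U$ we get
\[
\Phi_s^t(x)=\sqrt{s+e^{-t}(x^2-s)},
\]
with the principal square root. For $s>0$, a point $x$ of the closed left half-plane moves radially, reaches the origin at time $\log(1+|x|^2/s)$, and continues along the positive real axis towards $p_s=\sqrt s$. So the old sink has become a junction where trajectories merge. \envEnd
\end{example}

We now turn to manifolds and obtain \cite[Thm.~3.6]{Jon26}, with no condition on the dimension.

\begin{theorem}[Stability preserving homotopies on manifolds]\label{thm:M}
Let $X$ and $Y$ be locally Lipschitz vector fields on a smooth manifold $M$, and let $p^\star\in M$ be GAS under both. Then $\varphi(\cdot;X)$ and $\varphi(\cdot;Y)$ are homotopic through semiflows under which $p^\star$ is GAS.
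\end{theorem}

\begin{proof}
We first recall Wilson's argument that $M$ is diffeomorphic to $\R^n$. Take a Lyapunov function $V$ for $X$ from (F.i), fix a Riemannian metric $g$, and put
\[
G:=-\frac{\operatorname{grad}V}{1+\|\operatorname{grad}V\|_g^2}.
\]
This vector field is smooth, and it is complete because $|\dd V(G)|\leq1$ and $V$ is proper. Let $U$ be an open neighbourhood of $p^\star$ diffeomorphic to $\R^n$. As $\dd V(G)$ has a negative upper bound on each shell $\{a\leq V\leq b\}$ with $a>0$, every compact set lies in $\varphi^{-T}(U;G)$ for some $T$. By (F.ii) and a translation, there is a diffeomorphism $h:M\to\R^n$ with $h(p^\star)=0$.

The pushforwards $h_*X$ and $h_*Y$ are locally Lipschitz and render $0$ GAS, so they satisfy Assumption~\ref{ass:X} by (F.i). Proposition~\ref{prop:Rn} joins both of their semiflows to the canonical one, whence $\varphi(\cdot;h_*X)\sim\varphi(\cdot;h_*Y)$. Conjugating this homotopy by $h$ finishes the proof.
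\end{proof}

\begin{remark}[Uniformity along the homotopy]
For the homotopy $(\varphi_s)$ constructed above, the neighbourhood $U'$ in the definition of GAS can be chosen independently of $s$. In Step~(i) this holds because $V$ is common to all members. In Step~(iii) it holds because $(s,x)\mapsto W_s(x+p_s)$ is continuous and proper, vanishes exactly on $[0,1]\times\{0\}$ and decreases along trajectories. In Step~(iv), \eqref{equ:linear} gives $C,\delta>0$ with $\|\chi^t(x)\|\leq Ce^{-t}\|x\|$ for $\|x\|\leq\delta$, and every $\chi_\lambda$ inherits this bound. Hence $[0,1]\times\{p^\star\}$ is a globally asymptotically stable set of the semiflow $(s,p)\mapsto(s,\varphi_s^t(p))$, as one wants for a continuation in Conley's sense. \envEnd
\end{remark}

\section{Conclusion and future work}
At the level of semiflows, two locally Lipschitz systems with the same GAS equilibrium can be joined without knowing the topology of their Lyapunov level sets. Our homotopy is not one of flows, as Example~\ref{ex:plane} shows, so it does not reprove the linearization theorem of \cite{KS25} or the results on vector fields in \cite{Kva25}. We end with two questions.

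\medskip
\noindent Open problem 1: \textit{for complete smooth vector fields, can Theorem~\ref{thm:M} be proved with a homotopy through continuous flows, still without the Poincar\'e conjecture?}

\medskip
Steps (ii)--(iv) use a smooth patch in a cross-section, which an arbitrary semiflow need not provide. Thus, we do not settle the following question from \cite{Jon26}.

\medskip
\noindent Open problem 2: \textit{is every continuous semiflow on $\R^n$ with $0$ GAS homotopic to the canonical one through semiflows of the same kind?}

\end{document}
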